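# Learning with Hazy Beliefs at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A belief is hazy if it is drawn at random from a distribution determined by the history of play. Foster and Young showed that players who best reply to suitable hazy beliefs are, at any late date, very probably near some Nash equilibrium. Their players need not converge. We construct a belief rule, called *surveying*, under which they do. The rule uses no information about payoffs, and every action is an exact best reply. In every finite game, with probability one, beliefs and strategies converge to a single Nash equilibrium. The distance from it and the error of prediction are at most $C/\sqrt t$ in every late period $t$, where $C$ depends only on the action sets. The one proviso is that players choose among actions with identical payoffs by a fixed lottery with rational probabilities, for instance by priority or uniformly. We show that convergence requires some such proviso, and that no uncoupled rule improves on the order $1/\sqrt t$.

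---

How well can rational players come to predict one another when none of them knows the others' payoffs? Kalai and Lehrer (1993) show that Bayesians predict well in the long run if their priors already give weight to the truth. Foster and Young (2001) exhibit games in which uncertainty about payoffs makes good prediction impossible. In an earlier paper, Foster and Young (1996) propose an escape: let beliefs be *hazy*, that is, slightly random. Under their *prospecting* rule every action is an exact best reply to the current belief. In any finite game, the probability that beliefs and strategies are close to some Nash equilibrium at time $t$ tends to one. As they point out, the path of play need not converge, because a player may at any time discard his belief for a distant one. The process is also slow, since the radius of the haze at time $t$ is of order $1/\log t$.

Later work has gone in two directions. One keeps the idea that players respond to forecasts. Hypothesis testing (Foster and Young, 2003) and deterministic forms of calibration (Kakade and Foster, 2008; Foster and Hart, 2018, 2021) bring play near equilibrium in most periods. Noguchi (2015) obtains approximate equilibrium with Bayesians who optimize approximately.

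The other direction gives up best replies in return for convergence. Hart and Mas-Colell (2006) obtain almost sure convergence to approximate equilibrium, and Germano and Lugosi (2007) to exact equilibrium in generic games. Sharp rates have recently been found in special classes, again without requiring best replies. These include zero-sum games with bandit feedback (Fiegel et al., 2025; Zhang, 2026) and $2\times2$ games played by no-regret learners who see only action counts (Cheng, Sun and Feng, 2026).

Here we show that exact rationality, prediction in every period, and almost sure convergence to one exact equilibrium can be had together, in all finite games and at the best possible rate. We know of no earlier rule that combines these properties at any rate. The difficulty is that a rational player reveals only his best replies to the beliefs he holds. If beliefs are to converge, everything must eventually be learned inside a shrinking neighborhood of a point that is not yet known, and in a degenerate game the best reply regions may reach that point through very thin cusps. Our main observation is that every game has an equilibrium that is algebraically determined by the indifference surfaces visible from it. These surfaces can be measured from arbitrarily close by.

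We begin with two negative results. Section 2 shows that neither convergence nor prediction can be faster than order $1/\sqrt t$. Section 3 shows that convergence cannot be guaranteed if players choose capriciously among actions with identical payoffs. Section 4 gives the positive result.

## 2. A speed limit under hazy learning

Consider a game with $n\ge2$ players, finite action sets $X_i$ having at least two elements each, and payoffs $u_i$ on $X=\prod X_i$. Write $\Delta_i$ for the mixed strategies of $i$, and put $\Delta=\prod\Delta_i$ and $\Delta_{-i}=\prod_{j\ne i}\Delta_j$. We describe a mixed strategy by the probabilities of all actions but the last. Then $\Delta$ is a polytope with nonempty interior in $[0,1]^d$, where $d=\sum(|X_i|-1)$, and $|\cdot|$ denotes the maximum norm in these coordinates.

Let $BR_i(p_{-i})$ be the set of pure best replies to $p_{-i}\in\Delta_{-i}$. A *best reply map* is a Borel function $B_i:\Delta_{-i}\to\Delta_i$ such that $B_i(p_{-i})$ is supported on $BR_i(p_{-i})$. For $y\in\Delta$ we write $B_i(y)$ for $B_i(y_{-i})$, similarly $BR_i(y)$, and $B(y)=(B_1(y),\dots,B_n(y))$.

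The game is repeated and actions are public. A *belief rule* assigns to each player $i$ and finite history $h$ a probability distribution $f_i(h)$ on $\Delta_{-i}$. In period $t$ each player independently draws a belief $p^t_{-i}$ from $f_i(h^{t-1})$ and an action $x^t_i$ from $B_i(p^t_{-i})$. The players are therefore myopically rational by construction. As in equation (13) of Foster and Young (1996), the *strategy* of $i$ is the distribution of his action before the haze is resolved:

$$q^t_i=\int B_i\,df_i(h^{t-1}).$$

The *prediction error* is $e_t=\max_i|p^t_{-i}-q^t_{-i}|$. Foster and Young's criterion of good prediction is

$$\lim_{T\to\infty}\frac1T\sum_{t\le T}e_t^2=0. \tag{P}$$

We say that the process *converges* if, for some $q^*\in\Delta$, we have $q^t\to q^*$ and $p^t_{-i}\to q^*_{-i}$ for all $i$. A belief rule is *independent* if it depends on $X$ but not on the payoffs or the best reply maps. More generally, a process is *uncoupled* if $f_i$ and $B_i$ depend on the payoffs only through $u_i$, and do so measurably.

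For $\alpha,\beta\in(0,1)$ consider the following version of matching pennies, in which $q_i$ is the probability that $i$ plays heads. The gain from heads over tails is $q_2-\beta$ for player 1 and $\alpha-q_1$ for player 2. The unique equilibrium is $q^*=(\alpha,\beta)$, so each player must learn a number that only the other knows. Given positive numbers $\varepsilon_t$, we write throughout

$$S_t=\varepsilon_1^2+\dots+\varepsilon_t^2 .$$

PROPOSITION 1. *Fix an uncoupled process and a value of $\alpha$, and let $v=\alpha(1-\alpha)$. Let $\varepsilon_t,\delta_t>0$ satisfy $\liminf\delta_t\exp(S_t/v)=0$. For almost every $\beta$, the probability is zero that*

$$|q_1^t-\alpha|\le\varepsilon_t\quad\text{and}\quad|q_2^t-\beta|\le\delta_t \tag{1}$$

*for all large $t$. If the belief rule is independent, the same holds with the belief $p^t_{-1}$ in place of $q^t_2$.*

COROLLARY. *For every uncoupled process, every $\alpha$ and almost every $\beta$, with probability one*

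$$\limsup\sqrt t\,|q^t-q^*|\ge\sqrt{v/2}\quad\text{and}\quad\limsup\sqrt t\,e_t\ge\sqrt{v/2}.$$

PROOF. Let $Z_t$ denote $q_2^t$ or $p^t_{-1}$, as the case may be. Its distribution given $h^{t-1}$ does not depend on $\beta$. Hence $\pi_\beta=\Pr(|Z_t-\beta|\le\delta_t\mid h^{t-1})$ satisfies $\int_0^1\pi_\beta\,d\beta\le2\delta_t$ at every history.

Fix $T$, and let $a(\beta)$ be the probability that (1), with $Z_t$ in the second inequality, holds from period $T$ on. Let $E_0$ denote expectation when player 1 is replaced by a coin with bias $\alpha$. This does not involve $\beta$. For $t>T$, let $\Lambda$ be the likelihood ratio of $h^{t-1}$ under the true process relative to the coin process. It has one factor for each period $\tau<t$, whose conditional second moment under $E_0$ is

$$\frac{(q_1^\tau)^2}{\alpha}+\frac{(1-q_1^\tau)^2}{1-\alpha}=1+\frac{(q_1^\tau-\alpha)^2}{v}.$$

Let $I$ be the indicator that $|q_1^\tau-\alpha|\le\varepsilon_\tau$ for $T\le\tau<t$. Since $q^\tau_1$ is determined before period $\tau$, successive conditioning gives $E_0[\Lambda^2I]\le(1+1/v)^T\exp(S_t/v)$. Now $a(\beta)\le E_0[\Lambda I\pi_\beta]$, and $\pi_\beta^2\le\pi_\beta$. By the Cauchy–Schwarz inequality,

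$$\int_0^1a(\beta)^2\,d\beta\le2\delta_t\,(1+1/v)^T\exp(S_t/v).$$

The right side has lower limit zero, so $a(\beta)=0$ almost everywhere. A union over $T$ proves the proposition.

For the corollary take $\varepsilon_t=\delta_t=b/\sqrt t$, with $b>0$ rational and $b^2<v/2$. Since $S_t\le b^2(1+\ln t)$, the proposition applies and gives the first inequality.

For the second, consider the event that $e_t\le\varepsilon_t$ for all large $t$. By Lévy's conditional Borel–Cantelli lemma, $\Pr(e_t>\varepsilon_t\mid h^{t-1})\to0$ almost surely on this event. Suppose that $q^t_2>\beta+\varepsilon_t$ in infinitely many periods. In these periods player 1's belief exceeds $\beta$ with conditional probability tending to one, so $q_1^t\to1$ along them. Then $q_1^t>\alpha+\varepsilon_t$, and the same reasoning gives $q_2^t\to0$ along them, a contradiction. The three other ways of violating (1) infinitely often are excluded in the same manner. So, up to a null set, our event is contained in the null event of the proposition. ∎

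The conclusions extend to players who also consult private random seeds drawn independently of the payoffs, as prospectors do: fix the seeds and apply Fubini's theorem. The underlying tension is that play near equilibrium reveals little. Fiegel et al. (2025) exploit the same tension for bandit feedback.

## 3. A second obstacle to convergence

Two actions of player $i$ are *duplicates* if they give him the same payoff against every action profile of the others. This relation divides $X_i$ into *classes*. Rationality says nothing about the choice within a class, and a best reply map may make that choice depend on the belief in an arbitrary way. Such freedom defeats every belief rule.

PROPOSITION 2. *Consider the $3\times3$ game in which all payoffs are zero. For every belief rule there are best reply maps under which the process fails to converge with positive probability.*

PROOF. Identify $\Delta_1$ and $\Delta_2$ with one triangle. Let $B_1$ be the identity, and let $B_2=g$ be a Borel map of the triangle to itself. Suppose that the process converges almost surely for every $g$.

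The terms $B_i(p^t_{-i})-q_i^t$ are bounded martingale differences, so their averages tend to zero. If $g$ is continuous, the limit therefore satisfies $q^*=B(q^*)$. If in addition $g$ has a unique fixed point $a$, then $p^t_{-2}\to a$ almost surely.

Let $\|\cdot\|$ be the Euclidean norm. Choose a disc of center $o$ and radius $2\rho$ in the triangle, and let $U$ be the concentric open disc of radius $\rho$. If $\psi$ is a homeomorphism of the triangle that is the identity outside $U$, then $y\mapsto y+o-\psi(y)$ maps the triangle into itself. Its only fixed point is $\psi^{-1}(o)$, which lies in $U$. We construct such homeomorphisms $\psi_k$, with associated maps $g_k$ and fixed points $a_k$, starting from the identity.

Given $\psi_k$, choose a time $T_k>T_{k-1}$ such that under $g_k$

$$\Pr\big(\|p^{T_k}_{-2}-a_k\|>\rho/8\big)\le2^{-k}. \tag{2}$$

Let $\mu_k$ be the sum of the measures $f_2(h)$ over all histories of length less than $T_k$. Choose $a_{k+1}\in U$ with $\|a_{k+1}-a_k\|=\rho/2$ such that the segment $(a_k,a_{k+1}]$ is $\mu_k$-null. This is possible because $\mu_k$ is finite and there are uncountably many disjoint segments of this kind.

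By sliding points lengthwise in thinner and thinner rectangles around the segment, we obtain homeomorphisms $\chi_m$ with $\chi_m(a_{k+1})=a_k$ and $\chi_m(a_k)\to a_k$, each the identity outside the $1/m$-neighborhood of the segment. They converge to the identity $\mu_k$-almost everywhere. Put $\psi_{k+1}=\psi_k\circ\chi_m$. For $m$ large this is the identity outside $U$, and by dominated convergence

$$\int|g_{k+1}-g_k|\,d\mu_k\le2^{-k}.$$

Let $g=\lim g_k$ where the limit exists, and $g=o$ elsewhere. Since the measures $\mu_k$ increase, $\int|g-g_k|\,d\mu_k\le2^{1-k}$. The processes under $g$ and $g_k$ can therefore be coupled so that their beliefs agree through period $T_k$ except with probability $O(2^{-k})$. Thus (2) holds under $g$ with $O(2^{-k})$ on the right. By the Borel–Cantelli lemma, $p^{T_k}_{-2}$ is within $\rho/8$ of $a_k$ for all large $k$. Consecutive points $a_k$ are $\rho/2$ apart, so the beliefs do not converge, a contradiction. ∎

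We shall therefore use the following condition.

> **(L)** For each class $D$ of each player $i$ there is a lottery $\lambda_D$ on $D$, with rational probabilities, such that $B_i(y)=\lambda_D$ whenever $BR_i(y)=D$.

Condition (L) places no restriction on the game. It holds if ties are broken by a fixed priority, or uniformly at random. If there are no duplicate actions it holds for *all* best reply maps, however degenerate the game is in other respects. The lotteries need not be known to the other players.

## 4. Surveying for equilibrium

Picture a pilot in fog who wants to anchor where beds of sand, mud and gravel meet. Her only instrument is a line that brings up a sample of the bottom beneath the boat. If she knows what kind of curves separate the beds, a few soundings along a short stretch of each border give her its equation, and she can calculate roughly where the borders meet. She moves there, measures again, and calculates more precisely. She returns to a search of the whole harbor only when a sounding contradicts her chart.

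Our rule works in this way. Its division into wide search, local search and testing comes from prospecting. As in Kakade and Foster (2008), all players make the same deterministic calculation from the public history and then randomize privately. Fix a sequence with

$$1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots,\qquad\varepsilon_t\to0,\qquad S_t\to\infty. \tag{3}$$

A *core* $\omega=(\omega_1,\dots,\omega_n)$ is a list of finitely supported distributions on $\Delta$. A player $i$ who draws the point $y$ holds the belief $y_{-i}$. The core induces the strategy profile $q(\omega)$, where $q(\omega)_i=\int B_i\,d\omega_i$.

A *sounding* at $y\in\Delta$ of *cost* $m\ge1$ occupies consecutive pairs of periods $(t-1,t)$, with $t$ even, during which the core is fixed. In the odd period every player draws from the core. In the even period each player takes $y$ with probability $\varepsilon_t$, and otherwise draws from the core. The sounding ends as soon as the sum $W$ of $\varepsilon_t^2$ over its even periods reaches $m$. Regarding action profiles as vertices of $\Delta$, we define its *reading* as

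$$R=\frac1W\sum_{t\text{ even}}\varepsilon_t\big(x^t-(1-\varepsilon_t)x^{t-1}\big).$$

Given the history before the sounding, the summands are independent. The one with index $t$ has mean $\varepsilon_t^2B(y)$, and each of its coordinates ranges over an interval of length at most $2\varepsilon_t$. Whatever the core may be, Hoeffding's inequality gives

$$\Pr(|R-B(y)|\ge\eta)\le2d\exp(-\eta^2m/2). \tag{4}$$

Throughout a sounding,

$$|q^t-q(\omega)|\le\varepsilon_t. \tag{5}$$

Every period will belong to some sounding. Since $W\le2m$ and $\varepsilon_t$ is nonincreasing,

$$S_t\le1+4\times(\text{total cost of the soundings begun by period }t). \tag{6}$$

Put $\sigma_j=2^{-2^j}$, so that $\sigma_{j+1}=\sigma_j^2$. A *box* is a product of $d$ closed intervals of positive length. A *chart of level* $j$ gives for each player $i$ at most $|X_i|$ entries $(Q,\lambda,w)$. Here $Q\subset\Delta$ is a box, $\lambda\in\Delta_i$ is a lottery, and the weights $w\ge0$ sum to one for each player. The *position* of the chart is the profile $z^j$ with $z^j_i=\sum w\lambda$, and every point of every box is required to lie within $\sigma_j$ of $z^j$. In the *core of the chart*, $\omega_i$ puts probability $w$ on the center of $Q$ for each entry of $i$. The chart is *true* if $B_i=\lambda$ throughout $Q$ for every entry.

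A *plan with budget* $K$ is a deterministic procedure that issues charts of levels $j_0,j_0+1,\dots$, for some $j_0\ge1$, using a fixed finite stock of lotteries. After the chart of level $j$ it may request soundings, one at a time, at points within $\sigma_j$ of $z^j$ and of total cost at most $K2^j$. Its next chart must satisfy $|z^{j+1}-z^j|\le\sigma_j$. Its only inputs are the readings it has requested, and it may give up at any moment.

Lemma 6 below supplies a budget $K$ and a countable family of plans, both depending only on $X$. List these plans as $\Pi_1,\Pi_2,\dots$ so that each appears infinitely often. The *surveying rule* starts with any core and proceeds in rounds $r=1,2,\dots$, as follows. All choices left open are made by a fixed convention.

1. Take a finite set $\Gamma_r\subset\Delta$ whose distance from every point of $\Delta$ is less than $1/r$. Sound each $y\in\Gamma_r$ at cost $2r^2\ln(2^{r+1}d|\Gamma_r|)$, and let $b_y$ be a point of $\Delta$ nearest to the reading. Let $w_y(z)$ be probabilities proportional to $\max\{0,1/r-|z-y|\}$. By Brouwer's theorem, choose $z\in\Delta$ with $z=\sum_yw_y(z)b_y$. Install the core in which each player draws $y$ with probability $w_y(z)$.

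2. Start the plan $\Pi_r$ afresh and take its first chart.

3. Let $j$ be the level of the current chart. If $j<r$, go to step 4. Otherwise *test* the chart: for each entry $(Q,\lambda,w)$ of each player $i$, sound the center and every vertex of $Q$ at cost $2^j$. If all these readings satisfy $|R_i-\lambda|\le1/j$, install the core of the chart and go to step 4. If not, the round ends.

4. Take the soundings that the plan requests. If it gives up, the round ends. Otherwise take its next chart and return to step 3.

This is an independent belief rule. It needs neither communication nor a public randomizing device.

THEOREM 1. *For each action space $X$ there is a constant $c>0$ with the following property. Let $\varepsilon_t$ satisfy (3), and let the players use the surveying rule in any game on $X$, with any best reply maps.*

*(i) With probability one, the distance from $q^t$ to the set of Nash equilibria tends to zero and (P) holds. Moreover $e_t\to0$ in probability.*

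*(ii) If (L) holds, then with probability one there is a Nash equilibrium $q^*$ such that, for all $i$ and all sufficiently large $t$,*

$$|p^t_{-i}-q^*_{-i}|\le\exp(-cS_t)\qquad\text{and}\qquad|q^t-q^*|\le\varepsilon_t+\exp(-cS_t). \tag{7}$$

COROLLARY. *For each $X$ there are a constant $C$ and an independent belief rule such that, in every game on $X$ and under (L), the process converges almost surely to a Nash equilibrium $q^*$, and for all large $t$*

$$|p^t_{-i}-q^*_{-i}|\le1/t,\qquad|q^t-q^*|\le C/\sqrt t,\qquad e_t\le C/\sqrt t.$$

The corollary follows on taking $\varepsilon_t^2=\min\{1,2/(ct)\}$, for which $\exp(-cS_t)=O(t^{-2})$.

Three comments will place the result. First, part (i) already contains the conclusion of Foster and Young's theorem, for arbitrary best reply maps. Part (ii) is the main advance, and by Proposition 2 it would be false if (L) were omitted.

Second, the bounds are sharp up to constants. The corollary to Proposition 1 shows this for the order $1/\sqrt t$. More generally, suppose that $\exp(-cS_t)\le\varepsilon_t$ for large $t$, so that strategies are eventually within $2\varepsilon_t$ of equilibrium. In almost all the games of section 2, no independent rule with that property keeps beliefs within $\exp(-c'S_t)$ of equilibrium when $c'>4/v$. Thus the number of digits to which beliefs can be made correct is proportional to the sum of the squared departures from equilibrium that we allow.

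Third, there is a price. Surveyors share a calendar and a list of plans, whereas prospectors keep their own clocks. The date at which (7) takes hold depends on the game and on chance, and we give no bound on it. The theorem says what rationality and prediction permit, and is not offered as a description of how people learn.

Trying a countable list of hypotheses until one survives is Gold's (1967) identification by enumeration. Crook and Pauly (2021) show that an equilibrium can be computed with finitely many changes of mind when the payoffs are available to any precision. Goldberg and Marmolejo-Cossío (2018) find approximate equilibria by bisection with best reply queries, ranging over the whole simplex and using the convexity of two-person best reply regions. Our plans must work without payoffs, without convexity, and without leaving the neighborhood of their limit. Lemmas 1–3 provide the geometry, Lemmas 4 and 5 the measurements, and Lemma 6 the plans.

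Fix a game, and best reply maps satisfying (L). For a class $D$ of player $i$, define the open *region*

$$O_D=\{y\in\operatorname{int}\Delta:BR_i(y)=D\}.$$

The difference between the payoffs of two actions of $i$ is a *multiaffine* polynomial in $y$, meaning that it has degree at most one in each coordinate. It is the zero polynomial exactly when the actions are duplicates.

LEMMA 1. *If an action in $D$ is a best reply at every vertex of a box $Q\subset\Delta$, then the center of $Q$ lies in $O_D$. Consequently every open subset of $\mathbb R^d$ contained in the closure of $O_D$ is contained in $O_D$.*

PROOF. The advantage of this action over any other, evaluated at the center, is the average of its nonnegative values at the vertices. If the average is zero, the advantage vanishes at all vertices. Being multiaffine, it then vanishes identically, so the other action is in $D$. For the second assertion, apply the first to a small box around each point. ∎

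The *borders* of player $i$ are the irreducible factors, over $\mathbb R$, of his nonzero payoff differences. Among proportional factors we keep just one, scaled so that a distinguished coefficient equals one and all coefficients lie in $[-1,1]$. Borders are multiaffine, and their number is bounded in terms of $X$. A connected subset of $\operatorname{int}\Delta$ on which no border of $i$ vanishes lies in a single region of $i$. In particular, the union of his regions is dense in $\Delta$.

For each border $\varphi$, choose a coordinate $y_\nu$ that occurs in it and call that direction *vertical*. Thus $\varphi=y_\nu\varphi_1+\varphi_0$, where $\varphi_0$ and $\varphi_1\ne0$ do not involve $y_\nu$.

Let $D^-\ne D^+$ be classes of the player to whom $\varphi$ belongs. A box $Q\subset\operatorname{int}\Delta$ is a *window* of type $(\varphi,D^-,D^+)$ if every vertical segment from its bottom to its top has a *crossing*. By this we mean a zero of $\varphi$, not an endpoint, below which the segment lies in $O_{D^-}$ and above which it lies in $O_{D^+}$. We identify a box with the pair of its lowest and highest corners. A window is *robust* if all nearby boxes are windows of the same type. The border $\varphi$ is *visible from* $z$ if every neighborhood of $z$ contains a robust window for $\varphi$.

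Let $F$ be a real closed subfield of $\mathbb R$. A set is *$F$-semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities with coefficients in $F$. We use three standard facts (Basu, Pollack and Roy, 2006, chapters 2 and 5). A set defined from such sets by a first-order formula is again $F$-semialgebraic. Such a set has finitely many connected components, each $F$-semialgebraic. If such a set is a single point, its coordinates lie in $F$.

LEMMA 2. *There are a point $z^*\in\Delta$ and an open cube $N$ with rational corners, containing $z^*$, with the following properties.*

*(a) Each $z_i^*$ is a convex combination $\sum w_D\lambda_D$, with positive weights, over some classes $D$ of $i$ whose regions have $z^*$ in their closure.*

*(b) Let $\theta$ list the coefficients of the borders visible from $z^*$, and let $F$ be the field of real numbers algebraic over $\mathbb Q(\theta)$. Then every set $O_D\cap N$ is $F$-semialgebraic, and the coordinates of $z^*$ and the weights $w_D$ lie in $F$.*

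PROOF. Let $\Phi_i(z)$ be the convex hull of the lotteries $\lambda_D$ of player $i$ for which $z\in\operatorname{cl}O_D$. The correspondence $\prod\Phi_i$ has nonempty convex values and a closed graph. By Kakutani's theorem its set $E$ of fixed points is nonempty, and $E$ is compact. Let $z^*$ be the lexicographically least point of $E$. This gives (a). Choose $N$ so small that it contains no robust window for any border that is not visible from $z^*$.

Fix a player $i$. Remove from $N\cap\operatorname{int}\Delta$ the zeros of his visible borders, and call the connected components of what remains *cells*. They are open and $F$-semialgebraic. We claim that each cell $U$ lies in a single region of $i$.

Let $Y$ be the set of points at which two different borders of $i$ vanish, or at which one of his borders $\varphi$ vanishes together with $\varphi_1$. In each case the two polynomials are coprime, so $Y$ is an algebraic set of dimension at most $d-2$. Hence $U\setminus Y$ is connected and dense in $U$.

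Take $y\in U\setminus Y$. If no border of $i$ vanishes at $y$, then $y$ lies in a region. Otherwise exactly one border $\varphi$ vanishes there, it is not visible, and $\varphi_1(y)\ne0$. Choose a box $Q\subset U$ centered at $y$ on which neither $\varphi_1$ nor any other border of $i$ vanishes. Make it so narrow that $\varphi$ has opposite strict signs on its top and bottom. The graph $y_\nu=-\varphi_0/\varphi_1$ divides $Q$ into two connected parts, each lying in a region. If these regions differed, $Q$ and all nearby boxes would be windows of the same type, contrary to the choice of $N$. So they coincide, and by Lemma 1 this region contains $y$.

The connected set $U\setminus Y$ is thus covered by the disjoint open regions of $i$, and so it lies in one of them. By Lemma 1, $U$ lies in the same region. This proves the claim.

Let $O'$ be the union of the cells contained in $O_D$. By the claim, $O'$ is dense in $O_D\cap N$. Lemma 1 then gives $O_D\cap N=N\cap\operatorname{int}\operatorname{cl}O'$, which is $F$-semialgebraic. Since $N$ is open and the lotteries are rational, $E\cap N$ is $F$-semialgebraic as well. Its lexicographically least point is $z^*$, which therefore has coordinates in $F$. Finally, $w_D$ is the probability that $z_i^*$ assigns to $D$. ∎

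The next lemma says that cusps are only polynomially thin. This is a known property of semialgebraic sets (see Pawłucki and Pleśniak, 1986). We give a proof because we need to control both the coefficients and the exponent.

LEMMA 3. *Let $A$ be a bounded open $F$-semialgebraic set, and let $a^*$ be a point of its closure with coordinates in $F$. There are an integer $M\ge1$ and a polynomial curve $\gamma$, with coefficients in $F$ and $\gamma(0)=a^*$, such that $A$ contains the closed ball of radius $s^M$ about $\gamma(s)$ for all small $s>0$. If $A$ is defined by a given first-order formula with real parameters, $M$ can be chosen independently of the parameters and of $a^*$.*

PROOF. Among the points within distance $s$ of $a^*$, let $a(s)$ be the lexicographically least one that is farthest from the complement of $A$. Let $\rho(s)>0$ be its distance from the complement. These functions are bounded and $F$-semialgebraic.

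Apply quantifier elimination to their definitions, keeping $a^*$ and the parameters of the formula as free variables. The graph of $\rho$, and that of each coordinate of $a$, is then described by polynomials in two variables whose number and degrees depend only on the formula. A graph has empty interior, so the product $P$ of those polynomials that are not identically zero vanishes on it. Let $\ell$ bound the degrees of these products.

By Puiseux's theorem, $a(s^{\ell!})$ is a convergent power series for small $s>0$. In the equation $P(s,\rho(s))=0$ we may divide by a power of $\rho(s)$ and assume that $P(s,0)$ is not identically zero. Then $|P(s,0)|$ is at least a positive constant times $s^\ell$ for small $s$, while

$$|P(s,0)|=|P(s,0)-P(s,\rho(s))|=O(\rho(s)).$$

With $M=\ell\cdot\ell!+1$, it follows that $\rho(s^{\ell!})$ is at least a positive constant times $s^{M-1}$.

Let $\gamma$ be the Taylor polynomial of degree $M-1$ of $a(s^{\ell!})$. The remainder is $O(s^M)$, so the required balls lie in $A$. By induction, each Taylor coefficient is the limit at zero of an $F$-semialgebraic function, and hence lies in $F$. ∎

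To locate a crossing we use the bisection method of Horstein (1963). That noise costs only a constant factor in binary search is well known (Feige et al., 1994). The following form allows arbitrary behavior at the crossing itself.

LEMMA 4. *There is a constant $K_0$, depending only on $X$, with the following property. Let a player $i$, a segment $y(s)$ in $\Delta$ with $0\le s\le1$, and lotteries $\lambda^-,\lambda^+$ with disjoint supports be given. Suppose that, for some unknown $s^*\in(0,1)$, $B_i(y(s))$ equals $\lambda^-$ when $s<s^*$ and $\lambda^+$ when $s>s^*$. For every integer $k\ge1$, soundings on the segment of total cost at most $K_0k$ determine $s^*$ to within $2^{-k}$, except with probability at most $K_0/k$.*

PROOF. Interpret a reading at $y(s)$ as the answer "$s^*\ge s$" if $R_i$ is closer to $\lambda^-$ than to $\lambda^+$, and as "$s^*\le s$" otherwise. The supports are disjoint, so $|\lambda^+-\lambda^-|\ge1/d$. By (4), an answer of cost $m$ is false with conditional probability at most $2d\exp(-m/(8d^2))$. Fix $m_0$ so that this is at most $1/10$.

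Begin with the uniform density on $[0,1]$, and repeat the following step $10k$ times. Sound the median at cost $m_0$, then multiply the density by $3/2$ on the side indicated and by $1/2$ on the other. The total mass remains one.

Let $b$ be the number of false answers, so that $E[3^b]\le(6/5)^{10k}$. Either $s^*$ has been sounded, or the final density equals $(3/2)^{10k}3^{-b}$ on the whole gap containing $s^*$. In both cases some sounded point is within $(2/3)^{10k}3^b$ of $s^*$. This bound has expectation at most $(4/5)^{10k}\le8^{-k}$. By Markov's inequality, except with probability $2^{-k}$, some sounded point $s'$ satisfies $|s'-s^*|<2^{-k-1}$.

Now list $0$, $1$, and all numbers in $[0,1]$ that differ from a sounded point by exactly $2^{-k-1}$. Run an ordinary binary search on this list, using at most $\lceil\log_2(20k+1)\rceil$ soundings of cost $\sqrt k$. If all its answers are true, it finds two consecutive members that enclose $s^*$. Both lie within $2^{-k-1}$ of $s'$, so either will serve as the estimate. The total cost is $O(k)$, and the probability of failure is at most

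$$2^{-k}+2d\lceil\log_2(20k+1)\rceil\exp\big(-\sqrt k/(8d^2)\big)=O(1/k).\qquad∎$$

The *grid segments* of a window are the $3^{d-1}$ vertical segments across it whose other coordinates are endpoints or midpoints of its sides. For a border $\varphi$, let $V_\varphi$ be the compact set of multiaffine polynomials that involve only coordinates occurring in $\varphi$, have the same distinguished coefficient equal to one, and have all coefficients in $[-1,1]$.

LEMMA 5. *Let $Q$ be a window for $\varphi$ whose sides have length at least $\rho$. Suppose we are given, on each grid segment, a point within $\eta$ of the crossing. Let $\psi\in V_\varphi$ minimize the largest absolute value taken at these points. Then the coefficients of $\psi-\varphi$ are $O(\eta\rho^{-2(d-1)})$, with a constant depending only on $\varphi$ and $d$.*

PROOF. The members of $V_\varphi$ have a common Lipschitz constant on $[0,1]^d$. Hence $\varphi$ is $O(\eta)$ at the given points. By minimality so is $\psi$, and therefore $\psi$ is $O(\eta)$ at the crossings.

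For a multiaffine $\chi=y_\nu\chi_1+\chi_0$ define

$$T\chi=\varphi_1\chi-\chi_1\varphi=\varphi_1\chi_0-\chi_1\varphi_0 .$$

The map $T$ is linear and $T\varphi=0$. The polynomial $T\psi$ does not involve $y_\nu$, has degree at most two in each other coordinate, and is $O(\eta)$ at the crossings. Lagrange interpolation in each of the $d-1$ coordinates shows that the coefficients of $T\psi=T(\psi-\varphi)$ are $O(\eta\rho^{-2(d-1)})$.

It remains to show that $T$ is injective on the finite-dimensional space of multiaffine $\chi$ that involve only the coordinates of $\varphi$ and have distinguished coefficient zero. If $T\chi=0$, then $\varphi$ divides $\varphi_1\chi$. Since $\varphi$ is irreducible and cannot divide $\varphi_1$, it divides $\chi$. The quotient is constant, because $\varphi$ already has degree one in every coordinate allowed in $\chi$. The distinguished coefficient shows that this constant is zero. ∎

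Say that a plan *fits* the game and best reply maps if the probability that it ever gives up or issues a false chart is at most $1/2$. This is to hold conditionally on any history at which the plan is started, whatever cores and tests are used along the way.

LEMMA 6. *There are a budget $K$ and a countable family of plans with that budget, both depending only on $X$, such that every game on $X$ with best reply maps satisfying (L) is fitted by some member of the family.*

PROOF. Take $z^*$, $N$, $\theta$, $F$ and the weights $w_D$ from Lemma 2. For each visible border, fix a type of robust window that occurs in every neighborhood of $z^*$. Let $A$ be the set of tuples of boxes in $N$ consisting of one robust window of the chosen type for each visible border, and one box inside $O_D$ for each class $D$ in Lemma 2(a).

The set $A$ is bounded and open, and by Lemma 2(b) it is $F$-semialgebraic. Its closure contains the tuple $a^*$ all of whose corners equal $z^*$. It is also defined directly from the payoffs, $\theta$ and the corners of $N$ by one of finitely many formulas, the list of which depends only on $X$. Lemma 3 therefore gives a curve $\gamma$, with an exponent $M$ that depends only on $X$.

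Let $\xi$ be the vector formed by the weights $w_D$ and the coefficients of $\gamma$. Each coordinate $\xi_l$ is algebraic over $\mathbb Q(\theta)$. Clearing denominators in its minimal polynomial, we obtain a polynomial $P_l$ with integer coefficients such that $\xi_l$ is a simple root of $P_l(\theta,\cdot)$. By the implicit function theorem there is an interval $I_l$ with rational endpoints in which, for every $\theta'$ near $\theta$, the polynomial $P_l(\theta',\cdot)$ has exactly one root $\xi_l(\theta')$. Moreover

$$|\xi(\theta')-\xi|=O(|\theta'-\theta|). \tag{8}$$

Here and below, the constants in $O(\cdot)$ may depend on the game but not on the level.

The plan keeps an estimate $\theta^j$, beginning with a rational vector $\theta^{j_0}$. At level $j$ it computes $\xi(\theta^j)$, which supplies weights and a curve $\gamma^j$. It rescales each player's weights to sum to one, and reads off a tuple of boxes from $\gamma^j(\sigma_j^2)$. Its chart has one entry for each class $D$ in Lemma 2(a), consisting of the box for $D$, the lottery $\lambda_D$ and the estimated weight.

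The plan then applies Lemma 4, with

$$k=(4Md+3)2^j,$$

to every grid segment of the box for each visible border. It fits a polynomial to each border as in Lemma 5, and takes their coefficients as $\theta^{j+1}$. It gives up if an instruction cannot be carried out, or would violate the definition of a chart or a plan. If no border is visible, $\theta$ is empty and no soundings are needed. Since $M$, $K_0$ and the number of borders are bounded in terms of $X$, the cost at level $j$ is at most $K2^j$, with $K$ depending only on $X$.

This plan is specified by finitely many discrete data. These are $j_0$ and $\theta^{j_0}$; the $P_l$ and $I_l$, with the role of each root; the rational lotteries; and, for each visible border, its player, its two classes, its coordinates, its vertical direction and its distinguished coefficient. Hence only countably many plans arise as the game and the best reply maps vary.

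It remains to show that the plan fits when $j_0$ is large and $\theta^{j_0}$ is chosen to satisfy the case $j=j_0$ of

$$|\theta^j-\theta|\le\sigma_j^{2M+1}. \tag{9}$$

Suppose that (9) holds at a large level $j$. By (8), $\gamma^j(\sigma_j^2)$ is within $\sigma_j^{2M}/2$ of $\gamma(\sigma_j^2)$. By Lemma 3, the ball of radius $\sigma_j^{2M}/2$ about $\gamma^j(\sigma_j^2)$ then lies in $A$. So the chart is true, the boxes for the borders are windows, and their sides are at least $\sigma_j^{2M}/2$. All the boxes, and the position $z^j$, are within $O(\sigma_j^2)$ of $z^*$, hence within $\sigma_j/2$ of it. Thus the distance requirements on charts and plans are met as long as (9) persists.

If the searches at level $j$ all succeed, they locate the crossings to within $2^{-k}=\sigma_j^{4Md+3}$. Lemma 5 gives

$$|\theta^{j+1}-\theta|=O\big(\sigma_j^{4Md+3}\,\sigma_j^{-4M(d-1)}\big)=O\big(\sigma_j^{4M+3}\big).$$

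For large $j$ this is at most $\sigma_j^{4M+2}=\sigma_{j+1}^{2M+1}$, which is (9) at the next level. By Lemma 4, the probability that the first failure of a search occurs at level $j$ is $O(2^{-j})$. The sum over $j\ge j_0$ is at most $1/2$ when $j_0$ is large. ∎

PROOF OF THEOREM 1. We first prove (i), without assuming (L). Call step 1 of round $r$ *accurate* if all its readings are within $1/r$ of their means. Call a test at level $j$ accurate if all its readings are within $1/j$ of their means.

By (4), step 1 is inaccurate with probability at most $2^{-r}$. A test uses at most $J=(2^d+1)\sum|X_i|$ soundings, so it is inaccurate with conditional probability at most

$$\kappa_j=2dJ\exp(-2^{j-1}/j^2).$$

Level $j$ is tested at most once per round, and only in rounds $r\le j$. Since $\sum j\kappa_j<\infty$, with probability one there are only finitely many inaccuracies of either kind. Consider a path on which this is so.

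Give a core the index $r$ if it is installed in step 1 of round $r$, and the index $j$ if it comes from a chart of level $j$. Infinitely many cores are installed and each index occurs finitely often. So the index $k_t$ of the core in force at time $t$ tends to infinity.

After an accurate step 1, the support of the core is within $1/r$ of $z$. Also $q(\omega)$ is within $2/r$ of $z$, because $|b_y-B(y)|\le2/r$. After an accurate test has been passed, the support is within $\sigma_j\le1/j$ of $z^j$, and $q(\omega)$ is within $2/j$ of $z^j$. By (5), at all late times the support of the core is within

$$\eta_t=3/k_t+\varepsilon_t$$

of $q^t$, and $\eta_t\to0$.

Let $q$ be the limit of a subsequence of $q^t$, and suppose that $q_i(x_i)>0$. By (5), far along the subsequence $x_i$ has positive probability under $q(\omega)$. It is therefore a best reply at some point in the support of the core. These points tend to $q$, so $x_i\in BR_i(q)$. Thus every limit point of $q^t$ is a Nash equilibrium.

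Given the past, all players draw from the core with probability at least $1-n\varepsilon_t$. Hence the conditional expectation of $e_t^2$ is eventually at most $\eta_t^2+n\varepsilon_t$, and it tends to zero almost surely. Bounded convergence gives $e_t\to0$ in probability, and the strong law for bounded martingale differences gives (P). This proves (i).

Now assume (L). There are infinitely many $r$ such that $\Pi_r$ fits and $\sum_{j\ge r}\kappa_j\le1/4$. A true chart passes an accurate test. So each such round, once begun, lasts forever with conditional probability at least $1/4$. It follows that, with probability one, some round lasts forever.

The plan used in that round need not be one that fits. We show that passing all its tests is enough. For large $j$ the test is accurate, so each entry $(Q,\lambda,w)$ of player $i$ satisfies $|B_i(y)-\lambda|\le2/j$ at the center and vertices of $Q$. Choose an action with probability at least $1/d$ under $\lambda$, and let $D$ be its class. At each vertex, $B_i$ gives this action probability at least $1/d-2d/j$. For $j>2d^2$ it is therefore a best reply at every vertex. By Lemma 1 and (L), $B_i=\lambda_D$ at the center, so $|\lambda_D-\lambda|\le2/j$. Both lotteries belong to finite sets that do not depend on $j$. Consequently $\lambda=\lambda_D$ for large $j$, and the core of the chart induces *exactly* the profile $z^j$.

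Since $|z^{j+1}-z^j|\le\sigma_j$, the positions converge to some $q^*$, with $|z^j-q^*|\le2\sigma_j$. Let $t$ be a period between the issue of chart $j$ and that of chart $j+1$, with $j$ large. The core in force is that of chart $j-1$ or chart $j$, and the point being sounded is within $\sigma_j$ of $z^j$. Together with (5), this gives

$$|p^t_{-i}-q^*_{-i}|\le3\sigma_{j-1},\qquad|q^t-q^*|\le\varepsilon_t+2\sigma_{j-1}. \tag{10}$$

In particular $q^t\to q^*$, and by (i) the limit is a Nash equilibrium.

The soundings begun by period $t$ have total cost at most $(J+K)2^{j+1}$, plus a finite amount spent before the final plan was started. By (6), $S_t\le9(J+K)2^j$ for large $j$. Since $(\ln2)/2>1/3$, for large $j$ we also have

$$3\sigma_{j-1}\le\exp(-2^j/3)\le\exp\Big(-\frac{S_t}{27(J+K)}\Big).$$

Substituting in (10) proves (7), with $c=1/(27(J+K))$. ∎

The same proof yields two extensions. First, the rule is defined after every finite history, and the argument tolerates finitely many inaccurate readings. The theorem therefore holds after any initial stretch of play, including one in which the players made mistakes. Second, the rational probabilities in (L) may be replaced by any countable set of probabilities fixed in advance. One adjoins that set to $\mathbb Q$ in Lemmas 2 and 6, and the family of plans remains countable.
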